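\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Question}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sing}{\mathrm{Sing}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tor}{\mathrm{Tor}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\ideal}[1]{\langle #1\rangle}
\newcommand{\IC}[1]{\mathcal{I}_{C(#1)}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
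\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}

\title[Conormal Fibres and Whitney's Condition (b)]{Conormal Fibres Do Not Determine Whitney's Condition (b)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Whitney stratification, Conormal space, Associated prime, Normal cone, Equisingularity}
\subjclass[2020]{32S15, 32S60, 14B05, 14Q15, 13B22}

\begin{document}

\begin{abstract}
The conormal algorithms for Whitney stratification rest on a criterion of Helmer and Nanda. It locates the failure of condition~(b) along a subvariety through the associated primes of its preimage in the conormal space. We show that this criterion is false, and that no rule reading only a fixed infinitesimal neighbourhood of that preimage can replace it. For every $k$, we construct irreducible surfaces, singular along a line, which share the same $k$-th neighbourhood and fail both condition~(b) and topological triviality at any prescribed finite set of points. The stratification given by the criterion is a Whitney stratification in $\CC^3$. It need not be one for surfaces in $\CC^4$, or for irreducible hypersurfaces.
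\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X\subset\CC^n$ be a variety of pure dimension and let $Y$ be an irreducible subvariety of its singular locus. Whitney \cite{Wh65} proved that the pair $(\Reg(X),\Reg(Y))$ satisfies his condition~(b) outside a proper Zariski closed subset of $Y$. Finding such a subset is the basic step in computing a Whitney stratification. It can be done by quantifier elimination \cite{MR91}, or by eliminating auxiliary variables that represent secants and tangent spaces \cite{DJ21}.

Helmer and Nanda \cite{HN} gave a more practical method based on the conormal space $\kappa_X\colon C(X)\to X$. It uses only the ideal $\IC{X}+I_Y$ of the scheme $\kappa_X^{-1}(Y)$, which we call the \emph{conormal fibre} over $Y$. Their first algorithm contained an error. Dai, Li, Yang and Zhi \cite{DLYZ} showed that it nevertheless guarantees condition~(a), and applied it to algebraic boundaries of convex sets. The corrected algorithm \cite{HNc} rests on the following statement; see \cite[Theorem~2.11]{HM}.
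\begin{quote}
(HN) \emph{Consider the associated varieties of $\kappa_X^{-1}(Y)$, isolated or embedded, that do not map onto $Y$. Condition~(b) holds at every point of $\Reg(Y)$ outside their images.}
\end{quote}
This statement also underlies the algorithm of Helmer and Mohr \cite{HM} and the conormal algorithm for real varieties in \cite{HLN}. By a criterion of L\^e and Teissier (\cite{LT88}, \cite[Remark~4.11]{FT18}), condition~(b) is governed by the integral closure of $I_Y\OO_{C(X)}$. Huneke \cite{Hu86} and Li, Li, Yang and Zhi \cite{LLYZ} showed that taking the integral closure can create new associated primes, so (HN) is not a formal consequence of that criterion. The following example shows that it is false. We know of no earlier counterexample.

\begin{example}\label{ex:main}
Let $(t,x,y,z)$ be coordinates on $\CC^4$, with dual coordinates $(\tau,\xi,\eta,\zeta)$, and let $Y$ be the $t$-axis. Let $Z$ be the union of the seven smooth surfaces
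\[
\Gamma_0=\VV(y-t^2,\ z-x^2),\qquad \Gamma_i=\VV\big(y-(i+i^4t)x^2,\ z\big),\quad 1\le i\le 6.
\]
Near the origin, $\Sing(Z)=Y$. The surfaces $\Gamma_1,\dots,\Gamma_6$ contain $Y$, while $\Gamma_0$ only touches it at the origin. So condition~(b) fails there, and the topological type of $Z$ changes. On the other hand, Proposition~\ref{prop:C4} shows that over a neighbourhood of the origin
\[
\IC{Z}+I_Y=\ideal{x,\ y,\ z,\ \xi^4,\ \xi^2\tau,\ \tau^2}.
\]
This ideal is primary, and its variety maps onto $Y$.
\end{example}

One might try to save the method by treating irreducible varieties only, by replacing $I_Y$ with a power, or by extracting more from the ideal than its associated primes.

\begin{question}
Is there an integer $k$ such that, for irreducible $X$ and $Y$, the ideal $\IC{X}+I_Y^k$ determines a proper closed subset of $Y$ outside which condition~(b) holds?
\end{question}

Our main theorem says that there is not, even for surfaces.

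\begin{theorem}[Theorem~\ref{thm:main}]\label{thm:intro}
Let $Y\subset\CC^5$ be a line and let $k\ge1$. For every finite set $P\subset Y$ there is an irreducible surface $X_P\subset\CC^5$, whose singular locus coincides with $Y$ near $Y$, such that:
\begin{enumerate}[\upshape(1)]
\item the ideal $\IC{X_P}+I_Y^k$ is the same for all $P$;
\item condition~(b) fails at the points of $P$ and at no other point of $Y$;
\item the germ of $X_P$ at a point of $P$ is not homeomorphic to its germ at any point of $Y\setminus P$.
\end{enumerate}
\end{theorem}

An algorithm built on (HN) also takes iterated singular loci and tests all pairs of strata. A point missed by one test could therefore be found by another. The next theorem concerns the final output, which we call the \emph{conormal filtration} (see Definition~\ref{def:filtration}).

\begin{theorem}[Proposition~\ref{prop:C3}, Corollary~\ref{cor:codim}, Theorem~\ref{thm:hyp}]
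The conormal filtration of an irreducible surface in $\CC^3$ is a Whitney stratification. There are irreducible varieties whose conormal filtration violates condition~(b), of every dimension at least $2$ and every codimension at least $2$. There is also such a hypersurface in $\CC^{11}$.
\end{theorem}

These results do not affect the statements on condition~(a) in \cite{DLYZ}, the methods of \cite{MR91,DJ21}, or the use of polar varieties in \cite{HLN}. A correct test is obtained by replacing the conormal fibre with its normal cone. That fact goes back to Teissier \cite{Te82}, and we record it as an algorithm. None of our proofs uses a computer.

\paragraph*{\textbf{Structure of the paper}} Section~\ref{sec:conormal} contains the notation for conormal spaces and a way to make a union of graphs irreducible. Section~\ref{sec:strat} defines the conormal filtration. In Section~\ref{sec:main}, we prove Theorem~\ref{thm:intro} and verify Example~\ref{ex:main}. In Section~\ref{sec:hyp}, we treat hypersurfaces. Section~\ref{sec:compute} gives the positive results and the algorithm. Section~\ref{sec:example} presents a counterexample of a different kind, with a smooth conormal space.

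\section{Conormal Spaces and Their Fibres}\label{sec:conormal}

In this section, we fix notation and prove two lemmas that let us work with unions of smooth varieties.

\subsection{Conormal Fibres and Associated Primes}

Let $S=\CC[x_1,\dots,x_n,\xi_1,\dots,\xi_n]$ be the coordinate ring of the cotangent bundle of $\CC^n$. We write $I_Y$ for the vanishing ideal of a variety $Y\subset\CC^n$, and also for its extension to $S$ or to a local ring.

\begin{definition}
Let $X\subsetneq\CC^n$ be of pure dimension. The ideal $\IC{X}\subset S$ consists of the polynomials that vanish at all $(x,\xi)$ with $x\in\Reg(X)$ and $\xi|_{T_xX}=0$. It is homogeneous in $\xi$ and defines the \emph{conormal space} $C(X)\subset\CC^n\times\PP^{n-1}$, with projection $\kappa_X\colon C(X)\to X$.

For an irreducible $Y\subset X$ with $\dim Y<\dim X$, and $k\ge1$, put
\[
K_k(X,Y):=\IC{X}+I_Y^k.
\]
Let $T_k(X,Y)$ be the union of those sets $\kappa_X(\VV(\fp))$ that are different from $Y$, where $\fp$ runs over the associated primes of $K_k(X,Y)$.
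\end{definition}

Thus (HN) asserts condition~(b) on $\Reg(Y)\setminus T_1(X,Y)$.

Let $\OO_p$ and $\OO_p^\an$ be the algebraic and analytic local rings of $\CC^n$ at $p$. Two ideals of $S$ \emph{agree at $p$} if they generate the same ideal of $\OO_p[\xi]$. The germ of $T_k(X,Y)$ at $p$ depends only on $K_k(X,Y)\OO_p[\xi]$. Since everything is local on $X$, our affine examples also give projective ones.

\begin{lemma}\label{lem:jet}
Let $p\in Y$. Suppose that a germ $\Phi$ of an analytic automorphism of $(\CC^n,p)$ maps $(X,p)$ onto $(X',p)$ and is congruent to the identity modulo $I_Y^{k+1}$. Then $K_k(X,Y)$ and $K_k(X',Y)$ agree at $p$.
\end{lemma}

\begin{proof}
Analytification preserves reducedness, so $\IC{X}\OO_p^\an[\xi]$ is the ideal of the conormal vectors of the germ $(X,p)$, and likewise for $X'$. The automorphism of $\OO_p^\an[\xi]$ induced by $\Phi$ carries one of these ideals to the other. It is expressed by $\Phi$ and its first derivatives, so it is the identity modulo $I_Y^k$. Hence $K_k(X,Y)$ and $K_k(X',Y)$ generate the same ideal of $\OO_p^\an[\xi]$. This ring is faithfully flat over $\OO_p[\xi]$.
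\end{proof}

\subsection{Unions of Graphs}

Write the coordinates of $\CC^n$ as $(t,x,z)$ with $z\in\CC^{n-2}$, and the dual coordinates as $(\tau,\xi,\zeta)$. Let $Y$ be the $t$-axis. If $\Gamma$ is the graph $z=\varphi(t,x)$ of a polynomial map, then $\IC{\Gamma}$ is the kernel of the surjection $S\to\CC[t,x,\zeta]$ given by
\begin{equation}\label{eq:subst}
z=\varphi,\qquad \xi=-\zeta\cdot\partial_x\varphi,\qquad \tau=-\zeta\cdot\partial_t\varphi .
\end{equation}
For a union of graphs, the ideal of the conormal space is the intersection of these kernels.

\begin{lemma}\label{lem:glue}
Let $Z=\Gamma_1\cup\dots\cup\Gamma_N$ be a union of graphs of polynomial maps $\varphi_i$. Let $U\subset Y$ be a set of points, near each of which any two of the graphs meet only inside $\{x=0\}$. For every $k\ge1$, there is an irreducible surface $X$ with the following property: for each $p\in U$, some germ of an automorphism that is congruent to the identity modulo $I_Y^{k+1}$ maps $(Z,p)$ onto $(X,p)$.
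\end{lemma}

\begin{proof}
Put $\fc_i=I_{\Gamma_i}+\bigcap_{j\ne i}I_{\Gamma_j}$, and choose $e$ with $\fc_i:x^e=\fc_i:x^\infty$ for all $i$. By hypothesis, the zero sets of these saturations miss $U$. So for each $p\in U$ there is $f_i\in\OO_p$ which, near $p$, equals $x^e$ on $\Gamma_i$ and vanishes on the other graphs.

Let $\chi(s)=\prod_{i=1}^N(s-i)$ and $L=e+k+1$. By the Chinese remainder theorem, there is a polynomial map $\psi(t,s)$ with
\[
\psi(t,s)\equiv\varphi_i(t,\chi(s))\pmod{(s-i)^L}\qquad\text{for all }i.
\]
The map $(t,s)\mapsto(t,\chi(s),\psi(t,s))$ is finite, so its image $X$ is an irreducible surface. For small $|x|$, the equation $\chi(s)=x$ has $N$ holomorphic solutions, one near each $i$. Hence, for small $|x|$, the surface $X$ is the union of $N$ graphs $z=\varphi_i+x^L\rho_i$ with $\rho_i(t,x)$ holomorphic. The required automorphism is
\[
(t,x,z)\longmapsto\Big(t,\ x,\ z+x^{k+1}\sum_if_i\rho_i\Big).\qedhere
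\]
\end{proof}

\section{Stratification by Associated Primes}\label{sec:strat}

\begin{definition}[{\cite{Wh65}}]
Let $X^\circ,Y^\circ\subset\CC^n$ be disjoint submanifolds. The pair $(X^\circ,Y^\circ)$ satisfies \emph{condition~(b)} at $p\in Y^\circ$ if the following holds. Whenever $x_i\in X^\circ$ and $y_i\in Y^\circ$ tend to $p$, the lines $\CC(x_i-y_i)$ tend to a line $\ell$, and the spaces $T_{x_i}X^\circ$ tend to a space $T$, we have $\ell\subset T$.
\end{definition}

\begin{definition}\label{def:filtration}
The \emph{conormal filtration} $F_0\supset F_1\supset\cdots$ of an irreducible variety $X$ is given by
\[
F_0:=X,\qquad F_{i+1}:=\Sing(F_i)\cup\bigcup T_1(X',Y').
\]
The union runs over the pairs $Y'\subset X'$ in which $Y'$ is an irreducible component of $F_i$ and $X'$ is an irreducible component of some $F_j$ with $j<i$.
\end{definition}

This is the filtration obtained by using (HN) recursively, with radical ideals, to enforce condition~(b) between the manifolds $F_i\setminus F_{i+1}$. There are several ways to organize the recursion when $F_i$ is reducible. In Corollary~\ref{cor:codim} and Theorem~\ref{thm:hyp}, at most one irreducible component of each $F_i$ passes through the bad point, so this choice does not matter.

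\begin{lemma}\label{lem:branch}
Let $Y$ be a line and $p\in Y$. Let $(X,p)$ be a union of smooth surface germs that meet pairwise only inside $Y$, and suppose that at least two of them contain $Y$. Then $\Sing(X)=Y$ near $p$, and the following hold.
\begin{enumerate}[\upshape(i)]
\item If all the branches contain $Y$, then $(\Reg(X),Y)$ satisfies condition~(b) at $p$, and $p$ is not a local cut point of $X$.
\item If some branch $\Delta$ is tangent to $Y$ and meets it only at $p$, then condition~(b) fails at $p$, and $p$ is a local cut point of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claim on $\Sing(X)$ is clear. For (i), we may pass to a subsequence on one branch, and a limit of secants of a smooth germ is tangent to it. The punctured branches are connected and all contain $Y\setminus\{p\}$.

For (ii), choose affine coordinates in which $p=0$, $Y$ is the $t$-axis, and $\Delta$ is a graph $z=\varphi(t,x)$ with $d\varphi(0)=0$. For small $t\ne0$, we have $\varphi(t,0)\neq0$, and $(t,0,\varphi(t,0))$ is a regular point of $X$. The secant joining it to $(t,0,0)$ has its direction in the $z$-space, whereas the tangent planes tend to the $(t,x)$-plane. Finally, $\Delta\setminus\{p\}$ is open and closed in the punctured germ.
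\end{proof}

\section{Surfaces with Hidden Branches}\label{sec:main}

We construct a Whitney regular surface whose conormal space is so thick along $Y$ that a further branch can be added without changing $K_k$. The thickness comes from many mutually tangent branches that move with $t$.

\begin{lemma}\label{lem:thick}
Let $M\ge1$, and let $E\subset\CC^3$ be a set on which no nonzero polynomial of degree less than $3M$ vanishes. For $(a,b,c)\in E$, put
\[
\varphi_{a,b,c}=ax^2+(b+ct)x^3.
\]
Suppose that $g\in\CC[t,x,y,\xi,\tau]$ vanishes under all the substitutions
\[
y=\varphi_{a,b,c},\qquad\xi=-\partial_x\varphi_{a,b,c},\qquad\tau=-\partial_t\varphi_{a,b,c}.
\]
Then $g\in\ideal{x,y,\xi,\tau}^M$.
\end{lemma}

\begin{proof}
Replace the variable $y$ by $y'=-x\xi-2y$. This does not change the ideal $\ideal{x,y,\xi,\tau}$. The substitutions become
\[
\xi=-2ax-3(b+ct)x^2,\qquad y'=(b+ct)x^3,\qquad\tau=-cx^3.
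\]
Give $t,x,\xi,y',\tau$ the weights $0,1,1,3,3$. Suppose $g\neq0$, and let $g_0(t,x,\xi,y',\tau)$ be its part of lowest weight, say $w$. Taking the coefficient of $x^w$ after substitution, we get
\[
g_0(t,\,1,\,-2a,\,b+ct,\,-c)=0\qquad\text{for all }(a,b,c)\in E.
\]
For a general fixed $t$, the left side is a nonzero polynomial in $(a,b,c)$ of degree at most $w$. Hence $w\ge3M$. So every monomial of $g$ has degree at least $M$ in $x,\xi,y',\tau$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Y\subset\CC^5$ be a line and let $k\ge1$. For every finite set $P\subset Y$ there is an irreducible surface $X_P\subset\CC^5$, whose singular locus coincides with $Y$ near $Y$, such that:
\begin{enumerate}[\upshape(1)]
\item the ideal $K_k(X_P,Y)$ is the same for all $P$;
\item $(\Reg(X_P),Y)$ fails condition~(b) exactly at the points of $P$;
\item the germ of $X_P$ at a point of $P$ is not homeomorphic to its germ at any point of $Y\setminus P$.
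\end{enumerate}
\end{theorem}

\begin{proof}
Use coordinates $(t,x,z)$ with $z\in\CC^3$, and identify $Y$ with the $t$-axis. For $p\in Y$, let $\Delta_p$ be the graph
\[
z=\big(x^2,\ x(t-p),\ (t-p)^2\big).
\]
It is tangent to $Y$ and meets it only at $p$. These are the branches to be hidden.

\emph{Step 1: an auxiliary threefold.} Choose pairwise non-proportional vectors $v_1,\dots,v_m\in\QQ^3$ outside the cone $z_1z_3=z_2^2$, such that no nonzero form of degree less than $k$ vanishes at all of them. Put
\[
W_j=\{(t,x,z)\mid z\in\CC v_j\},\qquad W=W_1\cup\dots\cup W_m.
\]
The ideal $I_W$ is generated by forms in $z$ of degree at least $k$, so $I_W\subset I_Y^k$. Since $\Delta_p$ lies over the cone, $W\cap\Delta_p=\{p\}$. By the Nullstellensatz, there is $M\geq1$ with
\begin{equation}\label{eq:M}
\ideal{x,t-p}^M\subset I_W+I_{\Delta_p}.
\end{equation}
The same $M$ works for all $p$, because $W$ is invariant under translation in $t$.

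\emph{Step 2: the thick surface.} Choose a finite set $E\subset\QQ^3$ as in Lemma~\ref{lem:thick}, whose points have distinct nonzero first coordinates. Let $Z_\varnothing\subset W$ be the union of the graphs
\[
z=\varphi_{a,b,c}(t,x)\,v_j,\qquad (a,b,c)\in E,\quad 1\le j\le m.
\]
Put $\fr=\ideal{x,z,\xi,\tau}\subset S$. We claim that
\begin{equation}\label{eq:thick}
\IC{Z_\varnothing}\subset I_W+\fr^M.
\end{equation}

Let $g\in\IC{Z_\varnothing}$ be homogeneous in the dual variables. Fix $j$ and change the coordinates $z$ linearly so that $v_j=(1,0,0)$. Set $z_2=z_3=0$ in $g$ and expand the result in $\zeta_2,\zeta_3$. By \eqref{eq:subst}, each coefficient satisfies the hypothesis of Lemma~\ref{lem:thick} once we put $z_1=y$ and $\zeta_1=1$. Restoring the powers of $\zeta_1$ does not change the exponents of $x,y,\xi,\tau$. Hence $g\in I_{W_j}+\fr^M$.

Now grade $S$ by the degree in $x,z,\xi,\tau$. The ideals $I_{W_j}$ are graded. So the components of $g$ of degree less than $M$ lie in every $I_{W_j}$, and hence in $I_W$. This proves \eqref{eq:thick}.

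\emph{Step 3: adding branches.} For $\Delta_p$, the substitution \eqref{eq:subst} maps $\fr$ into $\ideal{x,t-p}$. By \eqref{eq:M} and \eqref{eq:thick},
\[
\IC{Z_\varnothing}\subset I_W+\IC{\Delta_p}.
\]
Write $g\in\IC{Z_\varnothing}$ as $h+g'$ with $h\in I_W$ and $g'\in\IC{\Delta_p}$. Since $Z_\varnothing\subset W$, we have $h\in\IC{Z_\varnothing}$. Therefore
\[
g'\in\IC{Z_\varnothing}\cap\IC{\Delta_p}=\IC{Z_\varnothing\cup\Delta_p}.
\]
As $h\in I_Y^k$, this shows that $K_k(Z_\varnothing\cup\Delta_p,Y)=K_k(Z_\varnothing,Y)$.

Put $Z_P=Z_\varnothing\cup\bigcup_{p\in P}\Delta_p$. At most one of the $\Delta_p$ passes through a given point of $Y$. So $K_k(Z_P,Y)$ and $K_k(Z_\varnothing,Y)$ agree at every point of $Y$.

\emph{Step 4: irreducibility.} The graphs in $Z_\varnothing$ have the form $z=x^2(av_j+O(x))$, and the vectors $av_j$ are distinct. So near $Y$ they meet each other exactly along $Y$. They meet $\Delta_p$ only at $p$. Apply Lemma~\ref{lem:glue} to $Z_P$ with $U=Y$, and call the resulting surface $X_P$.

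By Lemma~\ref{lem:jet}, the ideals $K_k(X_P,Y)$ and $K_k(Z_\varnothing,Y)$ agree at every point of $Y$. Both contain $I_Y^k$, so they are equal. This proves (1). The other assertions follow from Lemma~\ref{lem:branch}, because being a local cut point is a topological property.
\end{proof}

\begin{corollary}\label{cor:rule}
Fix $k\geq1$, and consider any rule that assigns to the ideal $K_k(X,Y)$ a proper Zariski closed subset of $Y$. Then there is an irreducible surface $X\subset\CC^5$, singular along a line $Y$, for which condition~(b) fails at a point outside that subset.
\end{corollary}

\begin{proof}
Apply the rule to the common ideal in Theorem~\ref{thm:main}. Choose $p\in Y$ outside the result, and take $X=X_{\{p\}}$.
\end{proof}

The corollary covers the sets $T_k(X,Y)$. It also covers the rule of \cite[Theorem~3.2]{HM}, which uses the leading coefficients of a Gr\"obner basis of $K_1(X,Y)$.

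\begin{remark}
If $P$ consists of rational points, then $X_P$ can be defined over $\QQ$, and all its branches along the real $t$-axis are real. The proof of Lemma~\ref{lem:branch} applies to their real points. So (2) and (3) also hold for the real surface.
\end{remark}

For $k=1$, a symmetry of the branches saves one dimension and gives the explicit surface of the introduction.

\begin{proposition}\label{prop:C4}
For the surface $Z$ of Example~\ref{ex:main}, the ideal $K_1(Z,Y)$ agrees at the origin with
\[
Q=\ideal{x,y,z,\xi^4,\xi^2\tau,\tau^2}.
\]
\end{proposition}

\begin{proof}
We work over $D=\CC[t]_{\ideal t}$. Let $Z_1=\Gamma_1\cup\dots\cup\Gamma_6$. In the product ring $D^6$, put $c=(i+i^4t)_{i=1}^6$ and $c'=(i^4)_{i=1}^6$. At $t=0$, the elements
\begin{equation}\label{eq:basis}
1,\quad c,\quad c^2,\quad c^3,\quad c',\quad cc'
\end{equation}
form a Vandermonde matrix, so they are a basis of $D^6$. By \eqref{eq:subst}, $\IC{Z_1}$ is the kernel of the substitution
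\begin{equation}\label{eq:six}
y=cx^2,\qquad z=0,\qquad\xi=-2cx\eta,\qquad\tau=-c'x^2\eta,
\end{equation}
which takes values in $D^6[x,\eta,\zeta]$. This kernel is homogeneous when $x,\xi$ have weight $1$, the variables $y,z,\tau$ have weight $2$, and $t,\eta,\zeta$ have weight $0$.

We first show that $\IC{Z_1}\subset Q$. Every monomial of weight at least $4$ lies in $Q$, and the kernel is zero in weight $0$. In weights $1,2,3$, the substitution sends each monomial free of $z$ to a multiple of one element of \eqref{eq:basis}. Up to factors $\eta$ and $\zeta$, the possibilities are as follows:
\[
\begin{array}{c|ll|ll}
\text{weight}&\text{monomials in }Q&\text{elements}&\text{other monomials}&\text{elements}\\ \hline
1&x&1&\xi&c\\
2&x^2,\ x\xi,\ y&1,\ c&\xi^2,\ \tau&c^2,\ c'\\
3&x^3,\ x^2\xi,\ xy,\ x\xi^2,\ y\xi,\ x\tau&1,\ c,\ c^2,\ c'&\xi^3,\ \xi\tau&c^3,\ cc'
\end{array}
\]
In each row, the elements in the last column are distinct and do not occur in the third. So no element of the kernel involves a monomial outside $Q$. Thus $K_1(Z,Y)\subset K_1(Z_1,Y)\subset Q$.

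Conversely, let $\mu$ be one of $\tau^2,\xi^2\tau,\xi^4$, and let $b\ge2$ be its degree. Under \eqref{eq:six}, it becomes $x^4\eta^b$ times an element of $D^6$. The six monomials
\begin{equation}\label{eq:monos}
x^4\eta^2,\quad x^3\xi\eta,\quad x^2\xi^2,\quad y\xi^2,\quad x^2\tau\eta,\quad x\xi\tau
\end{equation}
become $x^4\eta^2$ times nonzero constant multiples of the basis \eqref{eq:basis}. Hence there is a $D$-linear combination $\nu$ of them with $g:=\mu-\eta^{b-2}\nu\in\IC{Z_1}$. The ideal $\IC{Z_1}\cap I_Y$ contains $z$ and the Euler relation
\[
\varepsilon=x\xi+2y\eta+2z\zeta.
\]

The substitution for $\Gamma_0$ is
\[
y=t^2,\qquad z=x^2,\qquad\xi=-2x\zeta,\qquad\tau=-2t\eta.
\]
It sends $z$ to $x^2$ and $\varepsilon$ to $2t^2\eta$. It sends $\mu$ and all the monomials \eqref{eq:monos} into $\ideal{x^2,t^2\eta}$. So there are polynomials $\alpha,\beta$ with
\[
g-\alpha z-\beta\varepsilon\in\IC{Z_1}\cap\IC{\Gamma_0}=\IC{Z}.
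\]
This element is congruent to $\mu$ modulo $I_Y$. Hence $\mu\in K_1(Z,Y)$.
\end{proof}

\begin{corollary}\label{cor:codim}
For all $d\ge2$ and $n\ge d+2$, there is an irreducible variety $X\subset\CC^n$ of dimension $d$ whose conormal filtration violates condition~(b).
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:glue} to $Z$ with $U=\{0\}$ and any $k\ge1$. We obtain an irreducible surface $\widetilde Z\subset\CC^4$ with $\Sing(\widetilde Z)=Y$ near $0$. By Lemma~\ref{lem:jet}, $K_1(\widetilde Z,Y)$ agrees at $0$ with $Q$. This ideal is primary and its variety maps onto $Y$, so $0\notin F_2$. By Lemma~\ref{lem:branch}, condition~(b) fails at $0$.

In general, replace $\widetilde Z$ and $Y$ by their products with $\CC^{d-2}\times\{0\}\subset\CC^{n-4}$. This only adds some of the new variables to the generators of $Q$, so the ideal remains primary. Condition~(b) still fails at the origin.
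\end{proof}

\section{Stratification of Hypersurfaces}\label{sec:hyp}

Two branches of a hypersurface of dimension at least $2$ cannot meet in a single point, so the construction above does not apply directly. Instead, we build a hypersurface for which the test itself produces a cylinder over $\widetilde Z$ as a deeper member of the filtration. We must then make sure that none of the other tests finds the origin. This is the purpose of the next lemma, in which $\OO$ is the algebraic local ring of $\CC^4$ at $0$.

\begin{lemma}\label{lem:ideal}
The surface $\widetilde Z$ in the proof of Corollary~\ref{cor:codim} can be chosen so that there is an ideal $\fa\subset I_{\widetilde Z}$ of $\OO$ with the following properties:
\begin{enumerate}[\upshape(1)]
\item the associated primes of $\OO/\fa$ and of $\fa/I_{\widetilde Z}\fa$ are among $I_{\widetilde Z}$ and $I_Y$;
\item $\fa/I_Y\fa$ is a free $\OO/I_Y$-module of rank $5$.
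\end{enumerate}
\end{lemma}

\begin{proof}
We first work with the reducible surface $Z$. Put
\[
f=\prod_{i=1}^6\big(y-(i+i^4t)x^2\big),\qquad z'=z-x^2,\qquad u=y-t^2,
\]
\[
I_1=\ideal{z,f},\qquad I_0=\ideal{z',u},\qquad\fq=\ideal{x^2,y,z}=\ideal{z',y,z}.
\]
Then $I_1\subset\fq$. Both $z,f,z',u$ and $z',u,y,z$ are regular sequences. The first gives $I_Z=I_1\cap I_0=I_1I_0$. For $\fb_m:=I_0^m\cap\fq$, the second gives
\[
\fb_1=\ideal{z',uy,uz},\qquad\fb_2=\ideal{z'^2,z'u,u^2y,u^2z}=I_0\fb_1.
\]
Define $\fa_0=I_1\fb_1$, so that $I_Z\fa_0=I_1^2\fb_2$.

We claim that $\OO/I_1^m\fb_m$ has positive depth for $m=1,2$. Let $B=\OO/I_1^m$. It has a free resolution whose differentials have entries in $I_1$. So $\Tor_i(B,N)=N^{\beta_i}$ for every module $N$ annihilated by $\fq$, where the $\beta_i$ are the ranks in the resolution. Also, $\Tor_i(B,\OO/I_0^m)=0$ for $i>0$, since $z,f,z',u$ is a regular sequence. Apply $\Tor(B,-)$ to
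\[
0\to\OO/\fb_m\to\OO/I_0^m\oplus\OO/\fq\to\OO/(I_0^m+\fq)\to0.
\]
The last map induces a surjection on $\Tor_2$. Hence
\[
(I_1^m\cap\fb_m)/I_1^m\fb_m=\Tor_1(B,\OO/\fb_m)
\]
embeds in $(\OO/\fq)^{\beta_1}$. Moreover, $\OO/(I_1^m\cap\fb_m)$ embeds in $B\oplus\OO/I_0^m\oplus\OO/\fq$. The three summands are Cohen--Macaulay of positive dimension, which proves the claim. Thus the maximal ideal is associated neither to $\OO/\fa_0$ nor to $\fa_0/I_Z\fa_0$.

Next, $\fa_0$ is generated by the five elements $zz'$, $zuy$, $z^2u$, $fz'$, $fuy$. The sixth product $fuz$ is redundant, because $f\in\ideal{z',y,z}$. After localizing at $I_Y$, the element $u$ is a unit, and $\fa_0$ becomes $\ideal{z^2,zy,zx^2,fy,fx^2}$. These generators are minimal. Indeed, if $x,y,z$ have weights $1,2,2$, then the first three are linearly independent of weight $4$, and the last two have weight $14$ and are linearly independent modulo $z$. So $\fa_0/I_Y\fa_0$ has five generators and rank $5$ over the domain $\OO/I_Y$. It is therefore free.

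It remains to pass to $\widetilde Z$. By the Artin--Rees lemma, for large $k$ we have
\[
I_Z\cap I_Y^k\subset I_Y^2I_Z\subset\fq I_Z\subset\fa_0,
\]
and hence $\fa_0=I_Z\cap(\fa_0+I_Y^k)$. Construct $\widetilde Z$ with this $k$, and put
\[
\fa=I_{\widetilde Z}\cap(\fa_0+I_Y^k).
\]
The automorphism of Lemma~\ref{lem:glue} preserves every ideal containing $I_Y^k$. So in $\OO^\an_0$ it identifies $\fa,I_{\widetilde Z},I_Y$ with $\fa_0,I_Z,I_Y$. Depth and freeness can be checked over $\OO^\an_0$. This gives (2), and shows that the maximal ideal is not associated to either module in (1). At a prime of $\OO$ that does not contain $I_Y$, we have $\fa=I_{\widetilde Z}$ and $\widetilde Z$ is smooth, so both modules are locally free on $\widetilde Z$. This proves (1).
\end{proof}

Write $w=(w_1,\dots,w_4)$ for the coordinates of $\CC^4$. By (2) and Nakayama's lemma, $\fa$ is generated by five polynomials $a_1(w),\dots,a_5(w)$. For $v\in\CC^5$, put
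\[
\gamma=\Big(1,\ 2,\ 3,\ 4+w_1,\ 5+w_2,\ 6+w_3,\ 7+w_4,\ 8+\sum_{j=1}^5a_j(w)v_j\Big).
\]

\begin{theorem}\label{thm:hyp}
The hypersurface
\[
X=\Big\{(r,q,w,v)\in\CC^{11}\ \Big|\ \prod_{i=1}^8(q-\gamma_ir^2)+r^{29}=0\Big\}
\]
is irreducible, and its conormal filtration violates condition~(b) at the origin.
\end{theorem}

\begin{proof}
The equation is monic in $q$. At $w=v=0$, its part of highest weight, when $r,q$ have weights $8,29$, is the irreducible polynomial $q^8+r^{29}$. So $X$ is irreducible.

Let $A=\{r=q=0\}$, and let $X^*$ be the union of the eight graphs $q=\gamma_ir^2$. Substituting $q=r^2q'$ and using the implicit function theorem, we see that near the origin $X$ is a union of eight graphs $q=\gamma_ir^2+r^{15}\rho_i$. In particular, $\Sing(X)=A$ there. The function $f_i=\prod_{j\ne i}(q-\gamma_jr^2)/(\gamma_i-\gamma_j)$ equals $r^{14}$ on the $i$-th graph of $X^*$ and vanishes on the others. So $q\mapsto q+r\sum f_i\rho_i$ maps $X^*$ to $X$, and it is the identity modulo $I_A^2$. By Lemma~\ref{lem:jet}, we may use $X^*$ to compute the conormal fibre over $A$, and over any subvariety of $A$, at the origin.

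Let $\OO_A$ be the local ring of $A$ at the origin. The coordinate dual to $q$ does not vanish on $C(X^*)$, so we set it equal to $1$. Over $\OO_A$, the coordinate ring $R$ of $C(X^*)$ is then the subalgebra of $\OO_A^8[r]$ generated by
\[
r,\qquad\gamma r,\qquad(\partial\gamma/\partial w_l)\,r^2,\qquad(\partial\gamma/\partial v_j)\,r^2=a_je_8r^2 .
\]
Here $e_1,\dots,e_8$ is the standard basis of $\OO_A^8$. Note that $q=\gamma r^2\in rR$. Write $R=\bigoplus_dM_dr^d$. The seven vectors
\[
1,\quad\gamma,\quad\gamma^2,\quad\partial\gamma/\partial w_1,\ \dots,\ \partial\gamma/\partial w_4
\]
are completed to a basis of $\OO_A^8$ by $e_8$, and also by $\gamma^3$. Indeed, $\partial\gamma/\partial w_l=e_{3+l}$ at the origin, and the remaining determinants are of Vandermonde type. So $M_0$ is spanned by the first of these vectors, $M_1$ by the first two, and
\[
M_2=\OO_A^7\oplus\fa\OO_A\,e_8,\qquad M_d=\OO_A^8\quad(d\ge3).
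\]
Consequently, as $\OO_A$-modules,
\begin{equation}\label{eq:module}
R/I_AR=\bigoplus_dM_d/M_{d-1}\cong\OO_A^7\oplus\fa\OO_A\oplus\OO_A/\fa\OO_A.
\end{equation}
This algebra is finite over $\OO_A$. So the images in $A$ of its associated varieties are given by its associated primes as a module, and the same holds for its quotients.

Put $Z'=\widetilde Z\times\CC^5$ and $Y'=Y\times\CC^5$, both inside $A$. Since $A$ is linear, $T_1(A,Z')$ and $T_1(A,Y')$ are empty. We now compute the filtration near the origin, starting from $F_1=A$.
\begin{enumerate}[(i)]
\item By \eqref{eq:module} and Lemma~\ref{lem:ideal}(1), $T_1(X,A)=Z'$. So $F_2=Z'$.
\item Modulo $I_{Z'}$, the module \eqref{eq:module} is the sum of a free $\OO_A/I_{Z'}$-module and $(\fa/I_{\widetilde Z}\fa)\otimes\OO_A$. By Lemma~\ref{lem:ideal}(1), $T_1(X,Z')\subset Y'=\Sing(Z')$. So $F_3=Y'$.
\item Modulo $I_{Y'}$, the module \eqref{eq:module} is free by Lemma~\ref{lem:ideal}(2), so $0\notin T_1(X,Y')$. By the proof of Corollary~\ref{cor:codim}, $0\notin T_1(Z',Y')$. So $0\notin F_4$.
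\end{enumerate}
Thus the origin lies in $F_3\setminus F_4$, and the pair $(F_2\setminus F_3,F_3\setminus F_4)$ fails condition~(b) there.
\end{proof}

\begin{remark}
Near the origin, the two strata $X\setminus A$ and $A$ already form a Whitney stratification. The test adds unnecessary strata and thereby destroys condition~(b). We do not know the smallest dimension of a hypersurface whose conormal filtration fails.
\end{remark}

\section{Computing Whitney (b) Stratifications via Normal Cones}\label{sec:compute}

In this section, we explain what remains true. Both propositions are consequences of classical results. The first shows that the ambient dimension $4$ in Corollary~\ref{cor:codim} is minimal.

\begin{proposition}\label{prop:C3}
The conormal filtration of an irreducible surface $X\subset\CC^3$ is a Whitney stratification.
\end{proposition}

\begin{proof}
Condition~(b) always holds along a zero-dimensional stratum \cite{Wh65}. So let $p\in F_1\setminus F_2$ lie on a one-dimensional component $Y$ of $F_1$. Since $C(X)$ is an irreducible surface, the components of $\kappa_X^{-1}(Y)$ have dimension at most $1$. Those that meet $\kappa_X^{-1}(p)$ map onto $Y$. Hence $\kappa_X^{-1}(p)$ is finite; that is, $X$ has finitely many limiting tangent planes at $p$.

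A general linear projection $\pi\colon\CC^3\to\CC^2$ is therefore, near $p$, finite on $X$, a local isomorphism on $X\setminus Y$, and an embedding on $Y$. So the reduced discriminant of $\pi|_{(X,p)}$ is the smooth curve $\pi(Y)$. Zariski \cite{Za65} proved that a surface germ in $\CC^3$ whose general projection has smooth reduced discriminant satisfies Whitney's conditions along its singular curve.
\end{proof}

Let $Y\subsetneq X$ be irreducible varieties. Let $\mathcal E$ be the exceptional divisor of the blow-up of $C(X)$ along $\kappa_X^{-1}(Y)$, that is, the projectivized normal cone of the conormal fibre. It has pure dimension $n-2$. Let $T_\infty(X,Y)$ be the union of the images of those irreducible components of $\mathcal E$ that do not map onto $Y$.

\begin{proposition}\label{prop:cone}
\leavevmode
\begin{enumerate}[\upshape(1)]
\item $\Reg(Y)\setminus T_\infty(X,Y)$ is the largest open subset of $\Reg(Y)$ along which $\Reg(X)\setminus Y$ satisfies condition~(b).
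\item $T_\infty(X,Y)\subset T_k(X,Y)$ for all sufficiently large $k$.
\end{enumerate}
\end{proposition}

Part (1) restates results of \cite{Te82,LT88}, and part (2) is a standard fact on asymptotic prime divisors \cite{Mc83}.

\begin{proof}
(1) Near a regular point of $Y$, take analytic coordinates $(t,x)$ with $Y=\{x=0\}$, where $t$ and $x$ are now vectors. A point of $\mathcal E$ consists of a point of $Y$, a limit $[\ell]$ of directions of $x$, and a limit $[\tau:\xi]$ of conormal vectors along the same sequence. Condition~(b) holds at a point of $Y$ if and only if $\tau=0$ and $\xi\cdot\ell=0$ on the fibre of $\mathcal E$ over it. By Whitney's theorem, these equations hold over a dense Zariski open subset of $Y$. So they hold on every component that maps onto $Y$.

Conversely, over an open set where condition~(b) holds, all fibres of $\mathcal E\to Y$ have dimension $n-2-\dim Y$ \cite[Chapter~V, Theorem~1.2]{Te82}. A component that does not map onto $Y$ has larger fibres, so its image misses that open set.

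(2) Let $R=S/\IC{X}$, $I=I_YR$ and $G=\bigoplus_jI^j/I^{j+1}$. A component of $\mathcal E$ corresponds to a minimal prime $\fp$ of $G$ that does not contain $G_1$. It is the annihilator of some $g\in G_{j_0}$. For $h\in G_1\setminus\fp$, it is also the annihilator of every $gh^i$. So the contraction of $\fp$ to $R$ is associated to $I^j/I^{j+1}\subset R/I^{j+1}$ for all $j\ge j_0$.
\end{proof}

Thus the test $T_k$ is correct once $k$ is large in terms of $X$ and $Y$. By Corollary~\ref{cor:rule}, no bound on $k$ can depend on the dimensions alone. Algorithm~\ref{alg:b} avoids the choice of $k$. Like the algorithm for condition~(a) in \cite{DLYZ}, it needs only saturation, elimination and minimal primes.

\begin{algorithm}[ht]
\caption{Compute Whitney (b) irregular points}\label{alg:b}
\KwIn{Prime ideals $I_X\subsetneq I_Y=\ideal{g_1,\dots,g_m}$ of $\CC[x_1,\dots,x_n]$, with $I_X\ne0$.}
\KwOut{Prime ideals whose varieties have union $T_\infty(X,Y)$.}
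\begin{enumerate}[1.]
\item Compute $\IC{X}$.
\item With new variables $s,u_1,\dots,u_m$, compute\\ $N=\big((\IC{X}+\ideal{g_1-su_1,\dots,g_m-su_m}):s^\infty\big)+\ideal{s}$.
\item Compute the minimal primes of $N$, and intersect each of them\\ with $\CC[x_1,\dots,x_n]$.
\item Return the intersections that are different from $I_Y$.
\end{enumerate}
\end{algorithm}

The saturation in Step~2 presents the extended Rees algebra $R[s,I/s]$, so $N$ presents $G$. Its minimal primes correspond to the components of $\mathcal E$, which proves that the output is as specified.

\section{An Example with a Smooth Conormal Space}\label{sec:example}

The varieties above have several analytic branches at the bad point. We finish by showing that (HN) also fails for a hypersurface with one branch and a smooth conormal space. So it cannot be repaired by separating branches or by normalizing $C(X)$. We use Teissier's description of the conormal space of a discriminant \cite{Te77}, and a deformation with constant Tjurina number of the kind studied in \cite{Ma02}.

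\begin{example}
Let $f=u^4+u^2v^2+v^5+tv^4$ and
\[
H=f+\lambda_1+\lambda_2u+\lambda_3v+\lambda_4u^2+\lambda_5uv+\lambda_6v^2+\lambda_7u^3+\lambda_8v^3.
\]
Let $\Sigma=\VV(H,H_u,H_v)$, let $X$ be its image in the space $\CC^9$ with coordinates $(t,\lambda)$, and let $Y$ be the $t$-axis.

Solving for $\lambda_1,\lambda_2,\lambda_3$ shows that $\Sigma\cong\CC^8$. When $u,v$ have weights $5,4$, the leading terms of $H_u$ and $H_v$ are $4u^3$ and $5v^4$. So $\Sigma\to X$ is finite, and $X$ is an irreducible hypersurface. Differentiating $H=0$ on $\Sigma$ shows that
\begin{equation}\label{eq:covector}
d\lambda_1+u\,d\lambda_2+v\,d\lambda_3+\dots+v^3d\lambda_8+v^4dt
\end{equation}
is conormal to $X$ at a general point. Since $u$ and $v$ are ratios of its coordinates, this identifies $\Sigma$ with $C(X)$. The conormal fibre over $Y$ is therefore the spectrum of the finite $\CC[t]$-algebra
\[
B=\CC[t,u,v]/\ideal{f,f_u,f_v}.
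\]

At $t=0$, the polynomials $f,uf_u,vf_v$ span the same space as $u^4,u^2v^2,v^5$. So these monomials vanish in $B/tB$. In particular, $\kappa_X^{-1}(0)$ is one point, and $X$ has one branch at $0$. The relations $uv^2=-2u^3$ and $2u^2v=-5v^4$ then give $u^3v=uv^3=0$. Hence $B/tB$ is spanned by the nine monomials
\[
1,\ u,\ u^2,\ u^3,\ v,\ v^2,\ v^3,\ v^4,\ uv.
\]

For $t\ne0,\frac14$, the curve $f=0$ has an ordinary quadruple point at the origin. Its local Jacobian ideal has colength $9$ and contains $\ideal{u,v}^5$. It also contains $f$, because $4f-uf_u-vf_v=-v^5$. So $B$ has rank at least $9$. It follows that $B$ is free of rank $9$ near $t=0$. Thus $Y\subset\Sing(X)$ and $0\notin T_1(X,Y)$.

Now let $t\ne0$ tend to $0$. The function $f$ has a critical point at $(u,v)=(0,-4t/5)$, with critical value $256t^5/3125$. It gives a point of $C(X)$ with
\[
\lambda=(-256t^5/3125,\,0,\dots,0).
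\]
The secant from $(t,\lambda)$ to $(t,0)\in Y$ has direction $\partial/\partial\lambda_1$, whereas the covector \eqref{eq:covector} tends to $d\lambda_1$. The points over $\Reg(X)$ are dense in $C(X)$, so the same limits are reached from regular points of $X$. Hence condition~(b) fails at the origin.
\end{example}

\end{document}
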